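# Overlapping Neighborhoods Remove Network Confounding of Unknown Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study direct and peer effects in one observational network when treatment and outcome depend on unknown permutation-invariant functions of a neighborhood's covariates. Existing methods learn these functions and assume that the learner converges quickly. We show that when covariates are independent across units and neighborhoods overlap, the functions need not be learned and the covariates need not be observed. Extrapolating covariances in the size of the overlap removes all low-order confounding and never amplifies the rest. On clustered networks of subpolynomial degree, the peer effect is estimable at rate $n^{-1/2+o(1)}$ for arbitrary confounding functions. The direct effect is uniformly estimable if and only if one of the two function classes is noise stable. If units respond to random subsets of their neighbors, its minimax rate is $n^{-h/2+o(1)}$, where $h$ is an explicit harmonic measure. The lower bounds hold even for estimators that see every covariate, and so apply to every graph neural network.

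**Keywords:** Causal Inference · Network Confounding · Noise Stability · Minimax Rates

## 1 Introduction

Suppose we want to know how joining a self-help group affects a villager's borrowing, and that of her friends. Both joining and borrowing may depend on the resources and attitudes in her social circle. We rarely know whether the mean, the maximum or some interaction of these traits matters, and some of the traits are never recorded.

Khatami et al. (2024) address the unknown form by fitting graph neural networks (GNNs) inside a double machine learning (DML) estimator. They train on a *focal set* of units with disjoint neighborhoods. Their guarantee assumes fast nuisance convergence and fully observed confounders, and they list both assumptions as limitations. This leaves a basic question open. When can neighborhood confounding of unknown form be removed at all, and how accurately?

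We answer this question using the pairs that a focal set discards. Two units that share part of their neighborhoods share part of their confounding. Because the same symmetric function acts at both, the shared part is a polynomial in the size of the overlap. The value of that polynomial at full overlap is the confounding covariance of a unit with itself. Removing the bias is therefore an extrapolation problem, whose difficulty does not depend on the dimension of the covariates.

**Contributions.**

1. We give an identification formula that does not use the aggregated covariates. With $R$ distinct overlap levels, it is exact if *either* confounding function has interactions of order at most $R$. Otherwise its error is bounded by the product of the two higher-order remainders (Proposition 3.1).
2. On clustered networks, we prove that noise stability is necessary and sufficient for estimating the direct effect, and we find the minimax rates (Theorem 5.2).
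3. On every graph, we bound the minimax risk above and below by one modulus of continuity of the first two moments (Theorem 5.3). We also give finite-sample confidence intervals (Proposition 5.4).
4. We show that overlap is necessary, and we determine how many levels root-$n$ estimation requires (Theorem 5.5).

Section 2 reviews earlier work. Section 3 gives the model and identification, Section 4 the estimator, and Section 5 the main results. Section 6 treats a random network model and Section 7 concludes. Proofs are in the appendices.

## 2 Related Works

One line of work adjusts for observed network covariates. Forastiere et al. (2021), Emmenegger et al. (2022) and Ogburn et al. (2024) use prespecified summaries. Leung and Loupos (2022) and Khatami et al. (2024) learn the summaries with GNNs, under product-rate conditions like those of Chernozhukov et al. (2018). Wang et al. (2024) derive GNN convergence rates, and Cao and Leung (2025) remove the need for cross-fitting. These methods need a consistent nuisance learner, whereas we impose no smoothness in the covariates. The recent minimax theories of Kandiros et al. (2026) and Karwa and Airoldi (2026) concern randomized experiments.

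A second line uses the network against hidden confounding. Auerbach (2022) matches units with nearly identical linking behavior in dense networks, where the confounder drives link formation. Egami and Tchetgen Tchetgen (2024) and Zhang et al. (2026) use negative controls and bridge functions. Bramoullé et al. (2009) identify linear peer effects from partially overlapping neighborhoods, and Graham (2008) and Rose (2017) use variance restrictions. We need neither close matches nor a bridge function, and our confounding is nonlinear.

The closest idea comes from genetics. Under gene interactions, the covariance between relatives is a polynomial in their relatedness (Cockerham, 1954; Kempthorne, 1954). Co-relative studies extrapolate associations from cousins and siblings to identical twins (Kendler et al., 2016). Cook and Stefanski (1994) use a similar extrapolation for measurement error. The polynomial itself is Hoeffding's (1948) covariance formula. To our knowledge, the bias bound for arbitrary confounding functions, the noise-stability criterion and the minimax theory are new.

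Noise stability is due to Benjamini et al. (1999). Our use of a modulus of continuity follows Donoho and Liu (1991). Polyanskiy et al. (2017) combine linear programming duality with complex analysis in a related way, and Trefethen (2020) explains the role of harmonic measure in analytic continuation. Lower bounds from rough random nuisance functions go back at least to Robins and Ritov (1997).

## 3 Causal Inference and Overlapping Neighborhoods

We write $\|\cdot\|$ for the Euclidean or $L^2$ norm. For matrices, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

### 3.1 Formal Setup and Assumptions

Fix a simple undirected graph on $n$ units, with adjacency matrix $\mathcal A\neq0$, neighborhoods $\mathbb N_i$ and maximum degree $D-1$. Each unit has an observed label $\ell_i\in\{1,\dots,K\}$, such as a demographic category. Labels are fixed and may be related to the graph in any way. The number $K$ does not grow with $n$.

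The *pool* of unit $i$ is $\mathbb S_i=\mathbb N_i\cup\{i\}$. All results also hold for open pools $\mathbb S_i=\mathbb N_i$, provided no unit is isolated. Unit $j$ has a covariate $X_j$ in an arbitrary measurable space. The structural equations are

$$
T_i=m_i+\epsilon_i^T,\qquad Y_i=\theta T_i+\alpha\sum_{j\in\mathbb N_i}T_j+g_i+\epsilon_i^Y. \tag{1}
$$

**Estimand.** The targets are the direct effect $\theta\in[-1,1]$ and the peer effect $\alpha\in[-1,1]$, defined as in Khatami et al. (2024).

**Assumptions.** Fix $0<\sigma^2\le1/4$.

- **A.1 Independent covariates.** The $X_j$ are independent, and the law of $X_j$ depends only on $\ell_j$.
- **A.2 Shared aggregators.** There are functions $m$ and $g$ such that $m_i$ and $g_i$ are their values at $\ell_i$ and the multiset $\{(\ell_j,X_j):j\in\mathbb S_i\}$. Moreover $\mathbb Em_i^4,\mathbb Eg_i^4\le4$.
- **A.3 Noise.** Given the covariates, the $2n$ errors are independent and centered. The conditional laws of $\epsilon^T_i$ and $\epsilon^Y_i$ depend only on the arguments of $m_i$. Each error has variance in $[\sigma^2,1]$ and fourth moment at most $4$.

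Treatments may be binary or continuous. The functions in A.2 include one-layer GIN-0 networks (Xu et al., 2019) with arbitrary encoder, width and readout. In one respect A.2 is narrower than the model of Khatami et al.: a unit's own traits act only through its label and its membership in the pool. Some such restriction is needed, because an arbitrary hidden confounder private to a unit is indistinguishable from correlated errors.

The Hoeffding decomposition is $m_i=\sum_{\mathbb J\subseteq\mathbb S_i}m_{i,\mathbb J}$. Here $m_{i,\mathbb J}$ depends only on $X_{\mathbb J}$ and integrates to zero in each argument. Let $m_i^{=r}$ and $m_i^{>R}$ collect the terms with $|\mathbb J|=r$ and $|\mathbb J|>R$. Fix nondecreasing sequences $u_r,v_r\in[1,\infty]$ with $u_0=v_0=1$, and put $w_r=\sqrt{u_rv_r}$. We use the convention $\infty\cdot0=0$.

- **A.4 Interaction weights.** For all $i$, $\sum_ru_r\|m_i^{=r}\|^2<1$ and $\sum_rv_r\|g_i^{=r}\|^2<1$.

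The choice $u_r\equiv1$ only fixes the scale of $m$. The class is *uniformly noise stable* when $u_r\to\infty$. Three cases are of particular interest, up to rescaling.

*Finite order.* A polynomial of degree $R$ in $\sum_j\phi(X_j)$ has $m_i^{>R}=0$, for any vector-valued encoder $\phi$.

*Bounded influence.* We have $\sum_rr\|m_i^{=r}\|^2=\frac12\sum_j\mathbb E(m_i-m_i^{(j)})^2$, where $m_i^{(j)}$ is obtained by resampling $X_j$. Hence $u_r=1+r$ covers bounded Lipschitz functions of $|\mathbb S_i|^{-1/2}\sum_j\phi(X_j)$ with $\phi$ bounded. It also covers bounded functions of a fixed number of maxima.

*Random attention.* Suppose a unit notices each member of its pool independently with probability $\pi$, and applies an arbitrary function $f$ to the multiset it noticed. Let $m_i$ be the mean of the result given the covariates. Then

$$
\sum_r\pi^{-r}\|m_i^{=r}\|^2\le\mathbb Ef^2. \tag{2}
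$$

Thus $u_r=\pi^{-r}$ requires no assumption on the form of $f$.

### 3.2 Identification

Let $\nu(\mathbb J)\in\mathbb Z^K$ count the labels in a set $\mathbb J$. The *color* of unit $i$ is $\tau_i=(\ell_i,\nu(\mathbb S_i))$. The *type* of an ordered pair $(i,k)$ is

$$(\tau_i,\ \tau_k,\ \nu(\mathbb S_i\cap\mathbb S_k),\ \mathbf 1\{i=k\}).$$

Let $\mathbb M$ be the space of $n\times n$ matrices whose entries depend only on type and vanish for disjoint pools. Let $\Pi$ be the orthogonal projection onto $\mathbb M$, and put $\Pi^\perp=\mathrm{Id}-\Pi$.

Fix a color $\tau$ with pool counts $\mathbf d$. Distinct units $i,k$ of this color have *overlap level* $q$ if $\nu(\mathbb S_i\cap\mathbb S_k)=q\mathbf d$. When $K=1$, this is simply the shared fraction of two pools of equal size. Given levels $0<q_1<\dots<q_R\le1$ that occur, and real coefficients $b_j$, define

$$
\Lambda(\mathcal M)=\operatorname*{mean}_{i:\,\tau_i=\tau}\mathcal M_{ii}-\sum_{j=1}^Rb_j\operatorname*{mean}_{(i,k)\text{ at level }q_j}\mathcal M_{ik}.
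$$

With $q_0=0$, the *Lagrange coefficients* are

$$b_j=\prod_{0\le k\le R,\ k\ne j}\frac{1-q_k}{q_j-q_k}.$$

Finally, put $\Sigma_{ik}=\operatorname{Cov}(T_i,T_k)$ and $\Psi_{ik}=\operatorname{Cov}(Y_i,T_k)$.

**Proposition 3.1.** *Assume A.1–A.3.*

*(a) We have $\Pi^\perp\Psi=\alpha\,\Pi^\perp(\mathcal A\Sigma)$. Hence $\alpha$ is identified whenever $\mathcal A\Sigma\notin\mathbb M$.*

*(b) With Lagrange coefficients, $\Lambda(\Sigma)\ge\sigma^2$, and for any unit $i$ of color $\tau$,*

$$
\left|\frac{\Lambda(\Psi-\alpha\mathcal A\Sigma)}{\Lambda(\Sigma)}-\theta\right|\le\frac{\|m_i^{>R}\|\,\|g_i^{>R}\|}{\sigma^2}.
$$

The proof is in Appendix A. The bound in (b) is the DML bias bound for an oracle that knows all interactions through order $R$. It holds wherever the levels lie, even when the coefficients $b_j$ are very large.

## 4 Method

Let $\mathbf O=(\mathbf T,\mathbf Y)\in\mathbb R^{2n}$ have mean $\mu$ and covariance $\Omega$. Let $\mathbb L$ be the span of the color indicators. Both blocks of $\mu$ lie in $\mathbb L+\mathcal A\mathbb L$. By Appendix A, all four blocks of $\Omega$ lie in

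$$\mathbb M^+=\mathbb M+\mathcal A\mathbb M+\mathbb M\mathcal A+\mathcal A\mathbb M\mathcal A.$$

Define $\hat\mu$ by projecting $\mathbf O$ blockwise onto $\mathbb L+\mathcal A\mathbb L$. Define $\hat\Omega$ by projecting $(\mathbf O-\hat\mu)(\mathbf O-\hat\mu)^\top$ blockwise onto $\mathbb M^+$. Let $\hat\Sigma$ and $\hat\Psi$ be the blocks of $\hat\Omega$ corresponding to $\Sigma$ and $\Psi$, and let $\hat{\mathcal H}=\Pi^\perp(\mathcal A\hat\Sigma)$. The estimators are

$$
\hat\alpha=\frac{\langle\hat{\mathcal H},\hat\Psi\rangle}{\|\hat{\mathcal H}\|_F^2},\qquad
\hat\theta=\frac{\Lambda(\hat\Psi-\hat\alpha\mathcal A\hat\Sigma)}{\Lambda(\hat\Sigma)}, \tag{3}
$$

with value zero if a denominator vanishes.

To choose the coefficients $b$, let $s=\gcd(\mathbf d)$. For $1\le r\le s$ put

$$
p_r(q)=\binom{sq}{r}\Big/\binom sr,\qquad \rho_r=1-\sum_jb_jp_r(q_j),\qquad \operatorname{bias}(b)=\max_{1\le r\le s}\frac{|\rho_r|}{w_r}.
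$$

We use either the Lagrange coefficients, which need no knowledge of $u$ and $v$, or a solution of the linear program

$$
\min_b\ \operatorname{bias}(b)+n^{-1/2}\|b\|_1. \tag{4}
$$

**Putting the steps together.** We first group pairs by type and estimate their covariances. Variation within types gives the peer effect. Extrapolation across overlap levels then gives the direct effect. No step uses the covariates $X_j$.

## 5 Theory

Let $\mathfrak R_\theta$ be the infimum of the radii $\delta$ for which some estimator satisfies $P(|\hat\theta-\theta|>\delta)\le1/4$ under every law $P$ obeying A.1–A.4. Define $\mathfrak R_\alpha$ likewise. Estimators in these definitions may use all covariates and their law. Our upper bounds use neither.

The following quantity measures how far the ties are from being determined by the types:

$$
\beta=\inf\{\|\Pi^\perp(\mathcal A\Sigma)\|_F:\ \Sigma\in\mathbb M,\ \Sigma_{ii}\ge\sigma^2,\ |\Sigma_{ik}|\le2\ \text{ for all }i,k\}.
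$$

**Assumption 5.1 (Clustered networks).** The sequence of labeled graphs satisfies the following for some $\bar q\in(0,1)$, with uniform $o(\cdot)$ terms.

1. $D=n^{o(1)}$ and $\beta\ge n^{1/2-o(1)}$.
2. $|\mathbb S_i\cap\mathbb S_k|\le(\bar q+o(1))|\mathbb S_i|$ for all $i\ne k$.
3. Some color has a set of levels in $(0,\bar q]$, each attained by at least $n^{1-o(1)}$ pairs, that comes within $o(\log^{-2}n)$ of every point of $[0,\bar q]$.

These conditions involve only the observed graph, and Section 6 verifies them in an example. By the second condition, no two units have nearly the same pool, so matching is not available.

**Theorem 5.2.** *Under Assumption 5.1, the following hold. The upper bounds are attained by (3).*

*(a) For all weights, including $u=v\equiv1$, we have $\mathfrak R_\alpha=n^{-1/2+o(1)}$.*

*(b) There are $c,C>0$ depending only on $\bar q$ such that, for large $n$,*

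$$
\frac1{16\,w_{\lceil C\log n\rceil}}\le\mathfrak R_\theta\le\frac2{\sigma^2\,w_{\lceil c\log n\rceil}}+n^{-1/4}.
$$

*Hence $\mathfrak R_\theta\to0$ if and only if $u_r\to\infty$ or $v_r\to\infty$. If $w_r=(1+r)^\zeta$ with $\zeta>0$, then $\mathfrak R_\theta\asymp(\log n)^{-\zeta}$.*

*(c) Let $u_r=\pi_T^{-r}$ and $v_r=\pi_Y^{-r}$, where $0<\pi_T\le\pi_Y\le1$ and $\pi_T<1$. Put $\lambda=(\pi_T\pi_Y)^{-1/2}$. Then*

$$
\mathfrak R_\theta=n^{-h/2+o(1)},\qquad h=\frac{I(1)}{I(\bar q)},\qquad I(x)=\int_x^\lambda\frac{dy}{\sqrt{y(y-\bar q)(\lambda^2-\bar qy)}}.
$$

*The number $h$ is the harmonic measure of the slit $[0,\bar q]$ in the disk $|z|<\lambda$, seen from $z=1$.*

Part (b) says that the network resolves interactions up to order about $\log n$, and no further. Part (c) allows $\pi_Y=1$. Random attention in treatment choice alone therefore gives a polynomial rate against an arbitrary outcome aggregator.

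The next two results hold on every graph. Define

$$
\omega_\theta(t)=\sup\{|\theta-\theta'|:\ \|\mu-\mu'\|+\|\Omega-\Omega'\|_F\le t\},
$$

where the supremum is over pairs of laws obeying A.1–A.4. Define $\omega_\alpha$ likewise.

**Theorem 5.3.** *There is a constant $a'=a'(K,\sigma)$ such that, on every labeled graph,*

$$\tfrac12\,\omega_\theta(D^{-a'})\le\mathfrak R_\theta\le\omega_\theta(D^{a'}).$$

*The same holds for $\alpha$.*

Thus covariates and higher moments can at most improve the noise level by a power of the degree.

**Proposition 5.4.** *Let $n_0$ count the units of color $\tau$, and let $n_j$ count the ordered pairs at level $q_j$. Put $\kappa^2=1/n_0+\sum_jb_j^2/n_j$. There is a constant $a=a(K)$ such that, under A.1–A.4, for $\eta\in(0,1)$ and $t=D^a/\eta$, with probability at least $1-\eta$,*

$$
|\hat\alpha-\alpha|\le\frac{Dt}{\|\hat{\mathcal H}\|_F},\qquad
|\hat\theta-\theta|\le\frac{\operatorname{bias}(b)+\kappa Dt\,\big(2+\|\mathcal A\hat\Sigma\|_F/\|\hat{\mathcal H}\|_F\big)}{|\Lambda(\hat\Sigma)|}.
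$$

Given the weights, both bounds can be computed from the data. They are conservative confidence intervals, and their validity needs no condition on $\beta$.

The last theorem concerns graphs with few overlap levels.

**Theorem 5.5.** *(a) Suppose distinct units have distinct pools, sharing at most $c$ members. Then $\mathfrak R_\theta\ge1/(16w_{c+1})$ for every $n$.*

*(b) Let $D$ be bounded and $R\ge1$. Let $w_r=1$ for $r\le R$ and $w_r=\infty$ for $r>R$.*

- *If $\beta\gtrsim\sqrt n$ and some color has $R$ positive levels, each attained by $\gtrsim n$ pairs, then $\mathfrak R_\theta\asymp\mathfrak R_\alpha\asymp n^{-1/2}$.*
- *If $K=1$ and every color has fewer than $R$ positive levels, none equal to $1$, then $\mathfrak R_\theta$ is bounded away from zero.*

## 6 Analysis of a Clustered Network Model

Place the units on a cycle and draw their labels independently and uniformly. Link each pair at cyclic distance at most $L$ independently with probability $\bar q\in(0,1)$.

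**Proposition 6.1.** *If $L/\log^2n\to\infty$ and $L=n^{o(1)}$, then Assumption 5.1 holds with probability tending to one. If instead $L$ is a sufficiently large constant, depending on $R$, $K$, $\bar q$ and $\sigma$, then the conditions for the root-$n$ rate in Theorem 5.5(b) hold with probability tending to one.*

For example, take $\bar q=\pi_T=\pi_Y=1/2$ in the first regime. No two units share much more than half of their neighbors. Even so, the direct effect has minimax rate about $n^{-0.17}$, since $h\approx0.34$. This rate holds whatever the dimension of the covariates, and observing them does not improve the exponent. In contrast, on a regular graph of degree at least two and girth at least five, Theorem 5.5(a) rules out uniform consistency over the same class.

## 7 Conclusions and Broader Impacts

Sharing one symmetric function across units is usually treated as a way to make a GNN easier to train. Combined with overlapping neighborhoods, it also identifies causal effects. In our model, noise stability and the pattern of overlaps determine how accurately those effects can be estimated.

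The results have limits. They assume constant effects and a known linear exposure, and they exclude homophily on hidden traits. The sharp rates require subpolynomial degree, and the exponent for $\pi_T>\pi_Y$ remains open. The lower bounds use Gaussian noise, so they do not settle a model restricted to binary treatments. We have not studied numerical performance. In policy applications, A.1 and A.2 need substantive justification, since they take the place of measuring the confounders.

## A Proof of Identifiability

**Proof of (2).** Let $\mathbb I$ be the noticed set, and let $f_{\mathbb I,\mathbb J}$ be the Hoeffding components of $f$ for fixed $\mathbb I$. Then $m_{i,\mathbb J}=\mathbb E_{\mathbb I}[\mathbf 1\{\mathbb J\subseteq\mathbb I\}f_{\mathbb I,\mathbb J}]$. By Cauchy–Schwarz,

$$\|m_{i,\mathbb J}\|^2\le\pi^{|\mathbb J|}\,\mathbb E_{\mathbb I}\big[\mathbf 1\{\mathbb J\subseteq\mathbb I\}\|f_{\mathbb I,\mathbb J}\|^2\big].$$

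Divide by $\pi^{|\mathbb J|}$ and sum over $\mathbb J$. ∎

**Proof of Proposition 3.1(a).** By A.1 and A.2, the function $m_{i,\mathbb J}$ is symmetric within labels and is determined by $\tau_i$ and $\nu(\mathbb J)$. The same holds for $g$. Orthogonality gives

$$
\Gamma_{ik}:=\operatorname{Cov}(g_i,m_k)=\sum_{\emptyset\ne\mathbb J\subseteq\mathbb S_i\cap\mathbb S_k}\mathbb E[g_{i,\mathbb J}m_{k,\mathbb J}], \tag{5}
$$

so $\Gamma\in\mathbb M$. The errors are uncorrelated with each other and with $m$ and $g$, and their variances depend only on color. Hence every covariance block of $(\mathbf T,\mathbf g+\boldsymbol\epsilon^Y)$ lies in $\mathbb M$, and every block of $\Omega$ lies in $\mathbb M^+$. Equation (1) gives

$$
\Psi=\theta\Sigma+\alpha\mathcal A\Sigma+\Gamma. \tag{6}
$$

Apply $\Pi^\perp$. ∎

**Proof of Proposition 3.1(b).** Split a pool of color $\tau$ into $s=\gcd(\mathbf d)$ blocks, each with label counts $\mathbf d/s$. The covariates of the blocks are i.i.d., and $m_i,g_i$ are symmetric functions of them. Let $m^{[r]}$ and $g^{[r]}$ be their Hoeffding parts of order $r$ in the blocks. A set $\mathbb J$ meets at most $|\mathbb J|$ blocks, so

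$$
\sum_{r>R}\|m^{[r]}\|^2\le\|m_i^{>R}\|^2,\qquad\sum_ru_r\|m^{[r]}\|^2\le\sum_ru_r\|m_i^{=r}\|^2, \tag{7}
$$

and likewise for $g$.

If $(i,k)$ has level $q$, then $q\mathbf d$ is an integer vector, so $sq$ is an integer. The two pools can be split so that their intersection consists of $sq$ common blocks. Formula (5), applied to blocks, gives

$$\Gamma_{ik}=\sum_{r=1}^s\mathbb E[g^{[r]}m^{[r]}]\,p_r(q).$$

The diagonal entry $\Gamma_{ii}$ is the same expression at $q=1$. Therefore, for any coefficients $b$,

$$
\Lambda(\Gamma)=\sum_{r=1}^s\rho_r\,\mathbb E[g^{[r]}m^{[r]}],\qquad
\Lambda(\Sigma)=\mathbb E(\epsilon_i^T)^2+\sum_{r=1}^s\rho_r\|m^{[r]}\|^2. \tag{8}
$$

For Lagrange coefficients, $\rho_r=0$ when $r\le R$, because $p_r$ has degree $r$ and $p_r(0)=0$. We claim that $0\le\rho_r\le1$ for all $r\le s$.

If $q_R=1$, then every $\rho_r$ is zero. Otherwise let $f(x)=\binom xr$. All divided differences of $f$ at distinct nonnegative integers are nonnegative. Indeed, at consecutive integers $x,\dots,x+j$, the divided difference is $\binom x{r-j}/j!$, read as zero if $j>r$. If an integer $y\in(x_0,x_j)$ is missing from $x_0<\dots<x_j$, then

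$$
(x_j-x_0)f[x_0,\dots,x_j]=(y-x_0)f[x_0,\dots,x_{j-1},y]+(x_j-y)f[y,x_1,\dots,x_j],
$$

and we induct on $x_j-x_0$.

Now take $x_j=sq_j$ in Newton's formula:

$$
f(s)=\sum_{j=0}^Rf[x_0,\dots,x_j]\prod_{k<j}(s-x_k)+f[x_0,\dots,x_R,s]\prod_{k\le R}(s-x_k).
$$

Every term is nonnegative, and the last term equals $\rho_rf(s)$. This proves the claim. Part (b) follows from (6), (7), (8) and Cauchy–Schwarz. ∎

Under A.4, equations (7) and (8) also give, for every $b$,

$$
|\Lambda(\Gamma)|\le\operatorname{bias}(b). \tag{9}
$$

## B Derivation of the Error Bounds

**Lemma B.1.** *There is a constant $a=a(K)$ with $\mathbb E\big[\|\hat\mu-\mu\|+\|\hat\Omega-\Omega\|_F\big]\le D^a$.*

*Proof.* Here $D^{O(1)}$ has an exponent depending only on $K$. Constants can be absorbed because $D\ge2$. There are at most $2K^2(D+1)^{3K}$ types, so both projection spaces have dimension $D^{O(1)}$. Matrices in $\mathbb M^+$ are supported on pairs at graph distance at most four.

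Represent each error as a function of its pool's covariates and an independent uniform variable. Then $(T_i,Y_i)$ is a function of independent variables attached to units within distance two of $i$.

Put $\mathbf e=\mathbf O-\mu$. Its coordinates have fourth moments at most $D^{O(1)}$, and each is independent of all but $D^{O(1)}$ others. Bounding row sums gives $\|\Omega\|_{\rm op}\le D^{O(1)}$. The same argument bounds the operator norm of the covariance matrix of the products $e_xe_y$, taken over coordinates whose units are at distance at most four.

The vector $\mathbf z=\hat\mu-\mu$ is a projection of $\mathbf e$ onto a space of dimension $D^{O(1)}$, so $\mathbb E\|\mathbf z\|^2\le D^{O(1)}$. Let $\mathcal B$ have blocks in $\mathbb M^+$ and $\|\mathcal B\|_F=1$. Then

$$
\langle\mathcal B,\hat\Omega-\Omega\rangle=(\mathbf e^\top\mathcal B\mathbf e-\mathbb E\,\mathbf e^\top\mathcal B\mathbf e)-\mathbf z^\top(\mathcal B+\mathcal B^\top)\mathbf e+\mathbf z^\top\mathcal B\mathbf z.
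$$

Each term has expected absolute value at most $D^{O(1)}$. For the middle term, use Cauchy–Schwarz and $\mathbb E\|(\mathcal B+\mathcal B^\top)\mathbf e\|^2\le4\|\Omega\|_{\rm op}$. Summing over an orthonormal basis finishes the proof. ∎

**Proof of Proposition 5.4.** By Markov's inequality, $\|\hat\Omega-\Omega\|_F\le t$ with probability at least $1-\eta$. On this event, (6) and $\|\mathcal A\|_{\rm op}\le D-1$ give

$$\hat\Psi-\alpha\mathcal A\hat\Sigma=\theta\Sigma+\Gamma+\mathcal E,\qquad\|\mathcal E\|_F\le Dt.$$

Since $\hat{\mathcal H}\perp\mathbb M$, we get $(\hat\alpha-\alpha)\|\hat{\mathcal H}\|_F^2=\langle\hat{\mathcal H},\mathcal E\rangle$. This proves the first bound. Next,

$$
(\hat\theta-\theta)\Lambda(\hat\Sigma)=\Lambda(\Gamma)+\Lambda\big(\mathcal E+\theta(\Sigma-\hat\Sigma)-(\hat\alpha-\alpha)\mathcal A\hat\Sigma\big).
$$

The second bound follows from (9) and $|\Lambda(\mathcal M)|\le\kappa\|\mathcal M\|_F$. ∎

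## C Lower Bounds and Proof of Theorem 5.3

The first lemma replaces any law in the model by a mixture under which the data are nearly Gaussian and nearly independent of the covariates.

**Lemma C.1.** *Suppose two laws obeying A.1–A.4 satisfy*

$$
\|\Omega^{-1/2}(\mu'-\mu)\|^2+\|\Omega^{-1/2}(\Omega'-\Omega)\Omega^{-1/2}\|_F^2\le1/4.
$$

*Then $\mathfrak R_\theta\ge|\theta-\theta'|/2$ and $\mathfrak R_\alpha\ge|\alpha-\alpha'|/2$.*

*Proof.* Consider the first law. For each nonzero count vector $\nu$, let $\mathcal G_\nu$ be the Gram matrix of the Hoeffding kernels of $m$ and $g$ with label counts $\nu$, taken over all colors whose pools contain such a set.

Take new covariates $X_j=(A_j,\chi_j)$, uniform on $\{1,\dots,M\}\times\{\pm1\}$. For each multiset $\xi$ of pairs (label, index in $\{1,\dots,M\}$) with label counts $\nu$, draw independently

$$(G^m_\tau(\xi),G^g_\tau(\xi))_\tau\sim N(0,\mathcal G_\nu).$$

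These draws define a random aggregator

$$
\tilde m_i=\mathbb Em_i+\sum_{\emptyset\ne\mathbb J\subseteq\mathbb S_i}G^m_{\tau_i}\big(\{(\ell_j,A_j):j\in\mathbb J\}\big)\prod_{j\in\mathbb J}\chi_j,
$$

and $\tilde g_i$ is defined in the same way. Keep $\theta$ and $\alpha$, and use independent Gaussian errors with the original variances.

For each draw, these are shared symmetric aggregators. Because of the signs, the displayed summands are their Hoeffding components. Now let $M\to\infty$ with the graph fixed. Two independent copies of a pool's covariates use all distinct indices with probability tending to one, and all Gaussian moments are bounded uniformly in $M$. A mean and variance calculation over the draws therefore gives, in probability,

$$\|\tilde m_i^{=r}\|^2\to\|m_i^{=r}\|^2,\qquad\mathbb E_X\tilde m_i^4\to\mathbb EZ^4\le3(\mathbb Em_i^2)^2<4,$$

where $Z\sim N(\mathbb Em_i,\operatorname{Var}m_i)$. Components that were zero remain zero. The same holds for $\tilde g$. The inequalities in A.4 are strict, so the random law obeys A.1–A.4 with probability tending to one. Conditioning on this event changes the mixture by $o(1)$ in total variation.

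Before this conditioning, fix covariates with all $A_j$ distinct. Distinct sets $\mathbb J$ then use independent Gaussian draws. By (5), the mixture law of $\mathbf O$ is exactly $N(\mu,\Omega)$. Thus the joint mixture law of the covariates and $\mathbf O$ is within $o(1)$ of the product of the uniform law and $N(\mu,\Omega)$.

Repeat the construction for the second law. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the hypothesis bounds the Kullback–Leibler divergence of $N(\mu',\Omega')$ from $N(\mu,\Omega)$ by $1/8$. By Pinsker's inequality, the two mixtures are within $1/4+o(1)$ in total variation. An estimator with radius below half the parameter gap would force this distance to be at least $1/2$. ∎

**Proof of Theorem 5.3.** The covariance of $(\mathbf T,\mathbf g+\boldsymbol\epsilon^Y)$ is at least $\sigma^2I$. The linear map taking $\mathbf O$ to this vector has norm at most $1+D$. Hence $\Omega\succeq\sigma^2(1+D)^{-2}I$, and Lemma C.1 gives the lower bound.

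For the upper bound, consider the laws whose moments are at distance less than $4D^a$ from $(\hat\mu,\hat\Omega)$. Report the supremum of their parameter values, or zero if there are none. By Lemma B.1, the true law is among them with probability at least $3/4$. The error is then at most $\omega_\theta(8D^a)$, and likewise for $\alpha$. ∎

**Lemma C.2.** *Let $\delta>0$. For each pool size $d$, let*

$$F_d(x)=\sum_{r=1}^d\gamma_{d,r}\binom xr\Big/\binom dr,\qquad F_d(d)=\delta,\qquad\sum_rw_r|\gamma_{d,r}|\le\frac18.$$

*Suppose that for each $d$, either only one $\gamma_{d,r}$ is nonzero, or $v_r\le u_r$ whenever $\gamma_{d,r}\ne0$. Suppose also that*

$$
\sum_{i\ne k:\ |\mathbb S_i|=|\mathbb S_k|}F_{|\mathbb S_i|}(|\mathbb S_i\cap\mathbb S_k|)^2\le\frac18. \tag{10}
$$

*Then $\mathfrak R_\theta\ge\delta/2$.*

*Proof.* Let $X_j$ consist of independent uniform signs $\chi_{j,d}$ and $\chi'_{j,d}$ for $d\le D$. For $d=|\mathbb S_i|$, put

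$$e_{i,r}=\binom dr^{-1/2}\sum_{\mathbb J\subseteq\mathbb S_i,\,|\mathbb J|=r}\ \prod_{j\in\mathbb J}\chi_{j,d}.$$

Define $e'_{i,r}$ from the primed signs. For the orders with $\gamma_{d,r}\ne0$, set

$$x_r=(|\gamma_{d,r}|w_r/u_r)^{1/2},\qquad y_r=\operatorname{sgn}(\gamma_{d,r})(|\gamma_{d,r}|w_r/v_r)^{1/2}.$$

Then $x_ry_r=\gamma_{d,r}$ and $\sum u_rx_r^2=\sum v_ry_r^2\le1/8$.

We define two laws with independent Gaussian errors. Both have $\alpha=0$, $m_i=\sum_rx_re_{i,r}$ and $\operatorname{Var}\epsilon_i^T=1$.

- The first has $\theta=0$, $g_i=\sum_ry_re_{i,r}$ and $\operatorname{Var}\epsilon^Y_i=1$.
- The second has $\theta=\delta$, $g_i=\sum_ry_re'_{i,r}-\delta m_i$ and $\operatorname{Var}\epsilon^Y_i=1-\delta^2$.

To check A.4 for the second law, note that $\delta\le1/8$ and $\delta^2\sum v_rx_r^2\le1/512$. The latter is immediate if $v_r\le u_r$. If there is a single order, its left side is $(\delta w_r)^3/u_r^2$.

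These aggregators may violate the fourth-moment bound in A.2. That does not matter, because the proof of Lemma C.1 uses only their second moments, and the random aggregators it constructs satisfy the bound.

Both laws have mean zero, and they have the same $\operatorname{Cov}(\mathbf T)$ and $\operatorname{Cov}(\mathbf Y)$. Under the second, $\Psi=\delta I$. Under the first, $\Psi$ has diagonal $\delta$, and its nonzero off-diagonal entries are the values of $F$ in (10). Hence $\|\Omega'-\Omega\|_F^2\le1/4$. Since $\Omega\succeq I$, the conclusion of Lemma C.1 follows. ∎

We also record the parametric lower bounds. Take $m=g=0$ and standard normal errors. The divergence of the law at $(\theta,\alpha)$ from the law at $(0,0)$ is $(n\theta^2+\|\mathcal A\|_F^2\alpha^2)/2$. The same testing argument gives

$$
\mathfrak R_\theta\ge\frac1{4\sqrt n},\qquad\mathfrak R_\alpha\ge\frac1{4\sqrt{nD}}. \tag{11}
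$$

## D Proofs of Theorems 5.2 and 5.5

Work on the event in the proof of Proposition 5.4, with $\eta=1/4$. At most $nD^2$ ordered pairs have intersecting pools, and $|\Sigma_{ik}|\le2$. Therefore

$$\|\hat{\mathcal H}\|_F\ge\beta-Dt,\qquad\|\mathcal A\hat\Sigma\|_F\le2D^2\sqrt n+Dt,\qquad n_0\ge n_1/D^2. \tag{12}$$

Under Assumption 5.1 we have $t=n^{o(1)}$. Proposition 5.4, (11) and (12) prove Theorem 5.2(a).

Use levels from Assumption 5.1(3), so that $\kappa\le n^{-1/2+o(1)}(1+\|b\|_1)$. Suppose that $\Lambda(\Sigma)\ge\sigma^2-o(1)$ and that $\|b\|_1\le n^{1/2-c'}$ for some fixed $c'>0$. Then $\Lambda(\hat\Sigma)\ge\sigma^2/2$ for large $n$, and

$$
|\hat\theta-\theta|\le2\sigma^{-2}\operatorname{bias}(b)+n^{-1/2+o(1)}(1+\|b\|_1). \tag{13}
$$

### D.1 Theorem 5.2(b)

*Upper bound.* Take $R=\lfloor c\log n\rfloor$ with $c=1/(8\log(4e/\bar q))$. Choose $q_j$ within $\bar q/(4R)$ of $j\bar q/R$. Then $|q_j-q_k|\ge|j-k|\bar q/(2R)$, so the Lagrange coefficients satisfy

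$$
\|b\|_1\le\Big(\frac{2R}{\bar q}\Big)^R\sum_{j}\frac1{j!(R-j)!}\le\Big(\frac{4e}{\bar q}\Big)^R\le n^{1/8}.
$$

Appendix A gives $\operatorname{bias}(b)\le1/w_{R+1}$ and $\Lambda(\Sigma)\ge\sigma^2$. Apply (13).

*Lower bound.* Put $q'=(1+\bar q)/2$ and $r=\lceil\log n/\log(1/q')\rceil$. We may assume $w_r<\infty$. In Lemma C.2, use the single order $\min(r,d)$ with coefficient $\delta=1/(8w_r)$.

For large $n$, two pools of size $d$ share $x\le q'd$ members. If $d<r$, then $F_d(x)=0$. Otherwise $0\le F_d(x)\le\delta(x/d)^r\le\delta/n$. Thus (10) holds. ∎

### D.2 Theorem 5.2(c)

*The harmonic measure.* Let $H$ be continuous on $|z|\le\lambda$, equal to $1$ on $[0,\bar q]$, equal to $0$ on $|z|=\lambda$, and harmonic elsewhere. Reflection in the circle extends $H$ to the sphere slit along $[0,\bar q]$ and $[\lambda^2/\bar q,\infty]$, with boundary values $1$ and $-1$.

On this domain, $[z(z-\bar q)(\lambda^2-\bar qz)]^{-1/2}$ has a single-valued branch that is positive between the slits and imaginary along them. The real part of its primitive is single-valued, bounded, harmonic and constant on each slit. It is therefore an affine function of $H$. Hence $H(1)=I(1)/I(\bar q)=h$.

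*Upper bound.* Solve (4) using all the levels in Assumption 5.1(3). By linear programming duality, its value is

$$
V=\max\Big\{F(1):\ F=\sum_{r=1}^s\gamma_rp_r,\quad\sum_r\lambda^r|\gamma_r|\le1,\quad\max_j|F(q_j)|\le n^{-1/2}\Big\}.
$$

Take a feasible $F$, and let $F_R$ be its truncation at order $R=\lceil\log n/\log\lambda\rceil$. At every level and at $1$, we have $0\le p_r\le1$, so $|F-F_R|\le1/n$ there.

Levels are multiples of $1/s$, so Assumption 5.1(3) forces $R^2/s\to0$. For $r\le R$, $|z|\le\lambda$ and large $n$,

$$
|p_r(z)|=\prod_{j<r}\frac{|sz-j|}{s-j}\le\lambda^r\Big(\frac{s+R}{s-R}\Big)^R\le2\lambda^r.
$$

Thus $|F_R|\le2$ on the disk.

Markov's inequality for polynomials gives $\max|F_R'|\le(2R^2/\bar q)\max|F_R|$ on $[0,\bar q]$. The levels have mesh $o(R^{-2})$, so $|F_R|\le4n^{-1/2}$ on the whole interval. The maximum principle for the subharmonic function $\log|F_R|$ now gives

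$$|F_R(1)|\le(4n^{-1/2})^h\,2^{1-h}.$$

Hence $V\le5n^{-h/2}$, which bounds both $\operatorname{bias}(b)$ and $n^{-1/2}\|b\|_1$. Since $\lambda^r\le u_r$, equations (7) and (8) give $\Lambda(\Sigma)\ge\sigma^2-V$. The upper bound follows from (13).

*Lower bound.* Fix $q'\in(\bar q,1)$, $\lambda'>\lambda$ and $\varepsilon>0$. Let $\tilde H$ be the function $H$ for the parameters $(q',\lambda')$, and put $h'=\tilde H(1)$.

The function $\tilde H$ is continuous and superharmonic in the disk, harmonic off the slit, and zero on the circle. By the Riesz representation theorem (Ransford, 1995, §4.5), it is the Green potential of a finite positive measure $\varrho$ on $[0,q']$:

$$
\tilde H(z)=-\int\log|B_x(z)|\,d\varrho(x),\qquad B_x(z)=\frac{\lambda'(z-x)}{\lambda'^2-xz}.
$$

Let $|\varrho|$ be its total mass. For each $N$, choose $x_1,\dots,x_N\in[0,q']$ so that $|\varrho|$ times their empirical distribution converges weakly to $\varrho$. Put $f_N=\prod_jB_{x_j}$. Then $|f_N|\le1$ on the disk, and

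$$
\frac{|\varrho|}N\log f_N(1)\to-h',\qquad\limsup_N\frac{|\varrho|}N\max_{[0,q']}\log|f_N|\le-1.
$$

The first limit holds because $x\mapsto\log B_x(1)$ is continuous. For the second, pass to a convergent subsequence of maximizers. Then apply the portmanteau theorem to $\log|B_x(z)|$, which is jointly upper semicontinuous and bounded above.

Take $N=\lceil|\varrho|(1/2+\varepsilon)\log n\rceil$, and put $f(z)=c_0zf_N(z)=\sum_{j\ge1}a_jz^j$. Cauchy's estimate gives $|a_j|\le c_0\lambda'^{\,1-j}$. Hence $\sum_j\lambda^j|a_j|\le1/8$ for a small constant $c_0>0$.

We now write $F_d(x)=f(x/d)$ in the form required by Lemma C.2. Let $N_{j,d}$ be the number of distinct values among $j$ uniform draws from $d$ objects. Computing in two ways the probability that all draws fall in a given set of $x$ objects gives

$$
(x/d)^j=\sum_{r=1}^{\min(j,d)}\Pr(N_{j,d}=r)\binom xr\Big/\binom dr,\qquad x=0,\dots,d.
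$$

So at these integers $F_d$ has coefficients $\gamma_{d,r}=\sum_ja_j\Pr(N_{j,d}=r)$. They satisfy $\sum_r\lambda^r|\gamma_{d,r}|\le1/8$, and $F_d(d)=f(1)$ for every $d$.

Since $f(0)=0$, Assumption 5.1(2) bounds the sum in (10) by $nD^2n^{-1-2\varepsilon+o(1)}$, which tends to zero. Also $v_r\le u_r$. Lemma C.2 gives

$$\mathfrak R_\theta\ge f(1)/2=n^{-(1/2+\varepsilon)h'+o(1)}.$$

Finally let $\varepsilon\downarrow0$, $q'\downarrow\bar q$ and $\lambda'\downarrow\lambda$. The integral formula shows that $h'\to h$. ∎

### D.3 Theorem 5.5

For (a), we may assume $w_{c+1}<\infty$. Apply Lemma C.2 with the single order $\min(c+1,d)$ and $\delta=1/(8w_{c+1})$. The sum in (10) is zero.

For the first claim in (b), the Lagrange coefficients are bounded and have zero bias. By (12), $\kappa=O(n^{-1/2})$ and $\|\mathcal A\hat\Sigma\|_F/\|\hat{\mathcal H}\|_F=O(1)$. Proposition 5.4 and (11) give the rates.

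For the second claim, let $\mathbb X_d$ consist of zero and the intersection sizes among pools of size $d$ belonging to distinct units. Then $d\notin\mathbb X_d$ and $|\mathbb X_d|\le\min(R,d)$. Put

$$F_d(x)=\delta\prod_{y\in\mathbb X_d}\frac{x-y}{d-y}.$$

This polynomial vanishes at zero and uses only orders at most $R$, for which $u_r=v_r=1$. The sum in (10) is zero. Lemma C.2 applies with some $\delta>0$ depending only on $D$. ∎

## E Verification of the Conditions in Proposition 6.1

In this appendix, $c,C>0$ depend only on $\bar q$, $K$ and $\sigma$, and may change from line to line. Clearly $D\le2L+1$. If $L/\log n\to\infty$, Chernoff bounds give, uniformly in $i\neq k$ and with probability tending to one,

$$|\mathbb S_i|=(2\bar q+o(1))L,\qquad|\mathbb S_i\cap\mathbb S_k|\le(2\bar q^2+o(1))L.$$

This is condition 2. The remaining arguments apply whenever $L$ exceeds a large constant and $L=n^{o(1)}$.

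### E.1 Overlap levels

Let $s=\lfloor2\bar qL/K\rfloor$, and take the color $(1,(s,\dots,s))$. Fix an integer $x\in[C_1,\bar qs-C_1]$, where $C_1$ is a large constant. Consider two units at distance $\lfloor2L-Kx/\bar q^2\rfloor$, and condition on their being unlinked and having label 1.

The other units within their reach form three regions: those reachable from both, from the first only, and from the second only. In each region, classify units by label and by links to the pair. The counts are independent multinomials. For each label, their means give pool count $s+O(1)$ and intersection count $x+O(1)$.

Using the unlinked cells as slack, we can choose integer counts within $O(1)$ of the means that give exactly $s$ and $x$. These counts are nonnegative if $C_1$ is large. By Stirling's formula, they have probability at least $L^{-C}$.

Among the $n$ translates of the pair, the number with this color and level $x/s$ has mean at least $nL^{-C}$ and variance $O(nL)$. Chebyshev's inequality and a union bound show that, with probability tending to one, every such level has at least $nL^{-C}/2$ pairs. These levels have mesh $O(1/L)$, which gives condition 3. For large constant $L$, there are at least $R$ of them.

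### E.2 The bound $\beta^2\ge nL^{-C}$

Regard $\Sigma$ and $\mathcal V$ as fixed functions on the set of all possible types, vanishing for disjoint pools. Assume $\Sigma_{kk}\ge\sigma^2$, $|\Sigma_{ik}|\le2$ and $|\mathcal V_{ik}|\le4L$. On any realized graph, these include every $\Sigma$ in the definition of $\beta$, together with $\mathcal V=\Pi(\mathcal A\Sigma)$. Put $e_{ik}=(\mathcal A\Sigma)_{ik}-\mathcal V_{ik}$.

The sum $\sum_{i,k}e_{ik}^2$ is a quadratic form in the at most $L^C$ values of $\Sigma$ and $\mathcal V$. Each coefficient is a sum over $i$ of terms bounded by $L^C$, with dependence range $O(L)$. By Chebyshev's inequality, all coefficients are within $n^{2/3}$ of their means with probability tending to one. It therefore suffices to prove, for fixed $\Sigma$ and $\mathcal V$, that

$$Q:=\sum_k\mathbb Ee_{ik}^2\ge L^{-C}.$$

By translation invariance, $Q$ does not depend on $i$.

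*Step 1: changing edges without changing a type.* Let $0<j-k\le2L$, let $i=j+L$, and let $E$ be the event $\{j\not\sim k,\ j\sim i\}$. We claim that every nonnegative function $\varphi$ of the type of $(j,k)$ satisfies

$$
\mathbb E\varphi\le L^C\,\mathbb E[\varphi\mathbf 1_E]+Ce^{-cL}\max\varphi. \tag{14}
$$

We move a graph into $E$ by two operations.

First, if $j\sim k$, delete that edge. Then link $j$ to a new unit of label $\ell_k$, and link $k$ to another new unit of label $\ell_j$. For open pools, choose units that were linked to neither. For closed pools, choose them from $\mathbb N_k\setminus\mathbb S_j$ and $\mathbb N_j\setminus\mathbb S_k$, respectively.

Second, if $j\not\sim i$, add that edge. Then delete an edge from $j$ to another unit of label $\ell_i$ outside $\mathbb S_k$. Note that $i\notin\mathbb S_k$.

Suitable units within reach exist except with probability $Ce^{-cL}$. Both operations preserve the type of $(j,k)$. They change at most five edges, all incident to $j$ or $k$. So probabilities change by a bounded factor, and each image has at most $L^C$ preimages. This proves (14).

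*Step 2: off-diagonal entries of $\Sigma$.* Put $j'=j+2L$, and let $E'$ be the event $\{j'\not\sim i,\ \ell_{j'}=\ell_j\}$. It has probability $(1-\bar q)/K$, independently of $E$ and the type of $(j,k)$.

On $E\cap E'$, replace the edge $ij$ by $ij'$. This map is injective and preserves probability. It preserves the type of $(i,k)$, and it changes only the pools of $i$, $j$ and $j'$. Also $\Sigma_{j'k}=0$, because $j'-k>2L$. Thus $e_{ik}$ decreases by exactly the original value of $\Sigma_{jk}$, and so

$$\mathbb E[\Sigma_{jk}^2\mathbf 1_{E\cap E'}]\le4Q.$$

By (14) and reflection, $\mathbb E\Sigma_{jk}^2\le L^C(Q+e^{-cL})$ for all $j\ne k$.

*Step 3: conclusion.* Take $j=k+1$. Then

$$e_{jk}=\mathcal A_{jk}\Sigma_{kk}-\mathcal V_{jk}+\sum_{i\in\mathbb N_j\setminus\{k\}}\Sigma_{ik}.$$

Step 2 gives

$$\mathbb E(\mathcal A_{jk}\Sigma_{kk}-\mathcal V_{jk})^2\le L^C(Q+e^{-cL}).$$

On $E$ we have $\mathcal A_{jk}=0$. Applying (14) to $\varphi=\mathcal V_{jk}^2$ therefore gives $\mathbb E\mathcal V_{jk}^2\le L^C(Q+e^{-cL})$. Combining the two bounds,

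$$\bar q\sigma^4\le\mathbb E(\mathcal A_{jk}\Sigma_{kk})^2\le L^C(Q+e^{-cL}).$$

For large $L$ this yields $Q\ge L^{-C}$, which completes the proof of Proposition 6.1. ∎
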